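# Information landscapes for anytime Gaussian prediction and a classification of the exactly minimax graphical models in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when minimax sequential prediction under logarithmic loss is possible without knowing the horizon. Hedayati and Bartlett asked which exponential families have this property, and Bartlett, Grünwald, Harremoës, Hedayati and Kotłowski answered for one-parameter families. We answer in every dimension for Gaussian models whose precision matrices form a linear space with a complete flag of positive semidefinite elements. This class contains all graphical, edge-coloured and Laplacian models, and all products of Gaussian experts with fixed filters. Such a model is horizon-independent exactly when a linear change of variables turns it into a graphical model with no induced path or cycle on four vertices. Jeffreys prior is then exactly minimax, with regret in closed form. We also classify Gaussian Bayesian networks. Our proof continues a scalar invariant of the information metric to complex parameters and locates its poles. Finally, we construct complex-valued regression models that are horizon-independent but have no transitive linear symmetry, so the flag hypothesis cannot be dropped.

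**Contents.** 1 Introduction · 2 Related work · 3 Prediction setup · 4 Geometric setup · 5 Theoretical results · 6 Conclusions · References · A Main notations · B Regret results · C Rigidity results · D Classification results · E Additional results with complex coefficients

## 1. Introduction

Under logarithmic loss, the minimax strategy for a known horizon is normalized maximum likelihood [Shtarkov, 1987]. For Gaussian models one uses its conditional version [Grünwald, 2007]. This strategy integrates over all future data, and its predictions usually change with the horizon. When they do not, looking one step ahead is optimal at all horizons at once. Hedayati and Bartlett [2012a,b] asked which exponential families behave in this way. With one parameter, the answer is the Gaussian location, Gamma and Tweedie 3/2 families [Bartlett et al., 2013].

We take up the question for structured Gaussian models of arbitrary dimension. One might expect decomposable graphs to be the answer, since their maximum likelihood estimates are explicit. This already fails for the Markov chain on four variables. For an undirected graph $G$ we prove

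$$
\text{horizon-independent}\iff G\text{ has no induced }P_4\text{ or }C_4,
$$

where $P_4$ and $C_4$ are the path and the cycle on four vertices. Our main theorem says more. Within a much larger, continuous class of models, these are the only examples up to a change of variables.

The argument is geometric. Horizon independence forces a rational function of the precision matrix to be constant. The information metric is positive definite at real parameters, but it can degenerate at complex ones, and a simple degeneration gives this function a pole. We reduce every model outside our list to one of a few explicit obstructions.

## 2. Related work

**Connections to minimax prediction.** Hedayati and Bartlett [2012a,b] relate horizon independence to exchangeability of sequential normalized maximum likelihood and to optimality of Jeffreys prior. The closest work to ours is Bartlett et al. [2013]. They expand the Jeffreys marginal and obtain differential equations for a scalar variance function. We borrow the idea of reading a necessary condition off an asymptotic expansion, and our invariant is a multivariate analogue of their first condition. Harremoës [2018] connects the question to exact saddlepoint approximations. Kontsevich and Odesskii [2023] study a related exactness problem for formal Fourier transforms. We know of no earlier classification for graphical models.

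**Connections to symmetry.** Group invariance is a known source of exactly minimax predictors; see Liang and Barron [2004] for expected regret. The graphs in our answer are the trivially perfect graphs [Wolk, 1965; Golumbic, 1978]. Their cones of precision matrices are known to be homogeneous [Andersson and Wojnar, 2004; Letac and Massam, 2007]. Letac and Massam also show that Wishart integrals behave differently on $P_4$. The sufficiency half of our classification is an explicit instance of this invariance. The main new content is necessity.

**Connections to algebraic statistics.** The geometry of linear spaces of precision matrices is studied by Sturmfels and Uhler [2010], and coloured graphical models by Højsgaard and Lauritzen [2008]. Our reduction uses degeneration to an initial subspace, a standard technique [Sturmfels, 1996].

## 3. Prediction setup

Let $L$ be a $D$-dimensional linear space of real symmetric $m\times m$ matrices, and suppose $\Theta=\{\theta\in L:\theta\succ0\}$ is nonempty. The experts are the i.i.d. laws $p_\theta=\mathcal N(0,\theta^{-1})$, $\theta\in\Theta$. For data with scatter matrix $S_n=\sum_{t\le n}x_tx_t^\top\succ0$, the maximized likelihood is $M_n(S_n)$, where

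$$
M_n(S)=\sup_{\theta\in\Theta}\,(2\pi)^{-nm/2}(\det\theta)^{n/2}e^{-\operatorname{tr}(\theta S)/2}.
$$

An initial sample $x^{n_0}$ is *admissible* if $S_{n_0}\succ0$, which implies $n_0\ge m$. A sequential strategy $q$ predicts the later observations. Its regret at horizon $n$ is

$$
\operatorname*{ess\,sup}_{x_{n_0+1},\dots,x_n}\ \log\frac{M_n(S_n)}{q(x_{n_0+1},\dots,x_n\mid x^{n_0})}.
$$

The only minimizing density, up to null sets, is the one proportional to $M_n(S_n)$. Indeed, this density makes the ratio constant, and any other density is smaller than it on a set of positive measure.

**Definition 1.** The model is *horizon-independent* if, after some admissible initial sample, a single strategy is minimax at every horizon $n>n_0$.

The same definition applies to any set $\Theta$ of precision matrices. If the mean is also unknown, $S_n$ denotes the centered scatter matrix. We will work with the one-step normalizer

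$$
r_n(S)=\frac1{M_n(S)}\int_{\mathbb R^m}M_{n+1}(S+xx^\top)\,dx .
$$

## 4. Geometric setup

### 4.1 The information metric and a scalar invariant

Write $\Sigma=\theta^{-1}$. Twice the Fisher metric at $\theta$ is

$$
\langle X,Y\rangle_\theta=\operatorname{tr}(\Sigma X\Sigma Y),\qquad X,Y\in L.
$$

Let $E_i$ and $E^i$ be dual bases of $L$ for this form. Summing over all indices, put

$$
\begin{aligned}
\mathsf A&=\sum\operatorname{tr}(\Sigma E_i\Sigma E^i\Sigma E_j\Sigma E^j),\\
\mathsf T&=\sum\operatorname{tr}(\Sigma E_i\Sigma E_j\Sigma E^i\Sigma E^j),\\
\mathsf C&=\sum\operatorname{tr}(\Sigma E_i\Sigma E_j\Sigma E_k)\operatorname{tr}(\Sigma E^i\Sigma E^j\Sigma E^k),
\end{aligned}
\qquad\qquad
\mathcal B=6\mathsf A+3\mathsf T-8\mathsf C.
$$

These are rational functions of $\theta$, so they continue to $L_{\mathbb C}=L\otimes\mathbb C$. All forms are extended bilinearly, without conjugation.

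A linear change of variables acts by a *congruence* $(L,\theta)\mapsto(gLg^\top,g\theta g^\top)$, which preserves all four functions. At $\theta=I$, with an orthonormal basis,

$$
\mathsf A=\Big\|\sum_iE_i^2\Big\|_F^2,\qquad \mathsf T=\sum_{i,j}\operatorname{tr}\big((E_iE_j)^2\big),\qquad \mathsf C=\sum_{i,j,k}(\operatorname{tr}E_iE_jE_k)^2. \tag{4.1}
$$

**Definition 2.** The space $L$ is *balanced* if $\mathcal B$ is constant on $\Theta$.

### 4.2 Graphs and splittings

For vectors $u,v$ write $uv=(uv^\top+vu^\top)/2$. Symmetric matrices are then quadratic polynomials in the basis vectors $e_1,\dots,e_m$, and congruences are linear substitutions. The graphical model $L_G$ is spanned by the squares $e_a^2$ and the products $e_ae_b$ with $ab\in G$.

We say $L$ *splits* at $K\subseteq[m]$ if

$$
L=L_K\oplus\bigoplus_{z\notin K}e_zU_z\oplus L_H. \tag{4.2}
$$

Here $L_K$ is a space of symmetric matrices supported on $K\times K$, each $U_z$ is a subspace of $\mathbb R^K$, and $H$ is a graph on the complement of $K$.

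A graph is *trivially perfect* if it has no induced $P_4$ or $C_4$. Equivalently, its edges are the ancestor–descendant pairs of a rooted forest [Wolk, 1965; Golumbic, 1978].

## 5. Theoretical results

We use the following assumptions. Assumption II is in force only where stated.

I. The linear space $L$ contains a positive definite matrix.

II. There are positive semidefinite $Q_1,\dots,Q_m\in L$ with $\operatorname{rank}(Q_1+\dots+Q_j)=j$ for every $j$.

Assumption II holds whenever $L$ contains the diagonal matrices, whatever linear constraints are placed on the other entries. Given I, it also holds whenever $L$ is spanned by rank-one matrices. This covers grounded graph Laplacians and products of Gaussian experts with fixed filters.

### 5.1 Classification results

**Theorem 1 (classification).** *Under Assumptions I and II, the following are equivalent.*

1. *The model is horizon-independent.*
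2. *Bayesian prediction with Jeffreys prior is minimax at every horizon, after every admissible initial sample.*
3. *$L$ is balanced.*
4. *$L$ is congruent to $L_G$ for a trivially perfect graph $G$.*
5. *The congruences preserving $L$ act transitively on $\Theta$.*

**Theorem 2 (graphical models).** *An undirected Gaussian graphical model is horizon-independent if and only if its graph is trivially perfect. A Gaussian Bayesian network is horizon-independent if and only if any two parents of a common child are adjacent and its skeleton is trivially perfect. Both statements hold with zero mean and with unrestricted unknown mean.*

### 5.2 Regret results

**Lemma 1.** *Let $\Theta$ be a nonempty set of positive definite matrices closed under positive scaling. With zero mean or with unrestricted mean, the model is horizon-independent if and only if $r_n$ is constant on the positive definite cone for all large $n$.*

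**Lemma 2.** *For each $\theta\in\Theta$, writing $t=n+1$,*

$$
r_n(n\theta^{-1})=\kappa_{n,m}\left(1+\frac{m+2D}{4t}+\frac{c_{m,D}+\mathcal B(\theta)/6}{t^2}+O(t^{-3})\right),
$$

*where $\kappa_{n,m}>0$ and $c_{m,D}$ do not depend on $\theta$.*

**Theorem 3 (exact regret).** *Let $G$ be trivially perfect, and let $k_v$ be the number of proper descendants of $v$ in an associated forest. Let $R_v(S)$ be the residual sum of squares when coordinate $v$ is regressed on its ancestors. Then $L_G$ satisfies (2) and (5) of Theorem 1. The minimax prediction is*

$$
q(x\mid x^n)=\prod_v\frac{\Gamma\big(\frac{n+1-k_v}2\big)}{\sqrt\pi\,\Gamma\big(\frac{n-k_v}2\big)}\,\frac{R_v(S_n)^{n/2}}{R_v(S_n+xx^\top)^{(n+1)/2}}.
$$

*Its regret is $\log M_{n_0}(S_{n_0})+\gamma_n-\gamma_{n_0}$, where*

$$
\gamma_n=\frac{nm}2\log\frac n{2e}-\sum_v\log\Gamma\Big(\frac{n-k_v}2\Big).
$$

### 5.3 Rigidity results

**Lemma 3 (complex poles).** *Suppose $L$ splits at $K$. Let $\theta\in(L_K)_{\mathbb C}$ be invertible, and suppose $\theta^{-1}$ is nondegenerate on every $U_z$. Let $L_K^\perp$ be the trace-orthogonal complement of $L_K$ among symmetric $K\times K$ matrices. If*

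$$
\{N\in(L_K^\perp)_{\mathbb C}:\theta N\theta\in(L_K)_{\mathbb C}\} \tag{5.1}
$$

*is a line spanned by a matrix $N$ with $\operatorname{tr}((N\theta)^3)\ne0$, then $L$ is not balanced.*

**Lemma 4 (four obstructions).** *Suppose $L$ splits at $K$, and let $\tau\neq0$. Then $L$ is not balanced in any of the following cases. In (a)–(c), the $U_z$ are assumed to be coordinate subspaces.*

* *(a) $L_K=L_{C_4}$.*
* *(b) $K=\{a,b,c,d\}$, and $L_K$ is spanned by the four squares, $e_ae_b+\tau e_ce_d$, and any subset of $\{e_ae_c,e_ae_d,e_be_c,e_be_d\}$.*
* *(c) $K=\{b,c,d\}$, and $L_K$ is spanned by $e_b^2+\tau e_ce_d$, $e_c^2$, $e_d^2$, and any subset of $\{e_be_c,e_be_d\}$.*
* *(d) $K=\{a,b,c\}$, and $L_K$ is spanned by the three squares and $e_a(e_b+\tau e_c)$.*

**Lemma 5.** *If $L_G$ is balanced, then $G$ is trivially perfect.*

**Theorem 4 (rigidity).** *A balanced space satisfying Assumption II is congruent to $L_G$ for a trivially perfect graph $G$.*

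*Sketch of proof.* Rescaling along the flag degenerates $L$ to a graphical model. We remove the part of the difference between the two that a triangular change of variables can remove. If anything remains, a second rescaling isolates one of four configurations, and Lemmas 4 and 5 exclude each of them. The full proof is in Appendix C.4.

### 5.4 Results with complex coefficients

Let $W\subseteq\mathbb C^h$ be a complex subspace. Observe $(u,v)\in\mathbb R^h\times\mathbb C^h$ with

$$
u_i\sim\mathcal N(0,1/s_i),\qquad v_i=\beta_iu_i+\varepsilon_i,\qquad \beta\in W. \tag{5.2}
$$

The $u_i$ and the real and imaginary parts of the $\varepsilon_i$ are independent, and the latter are $\mathcal N(0,1/s_0)$. The unknown parameters are $\beta$ and $s_0,\dots,s_h>0$.

**Theorem 5 (exactness without symmetry).** *The family (5.2) is a model satisfying Assumption I, and it has property (2) of Theorem 1. If $W$ is not a coordinate subspace, it does not have property (5).*

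*Remark.* The smallest such example has $h=2$ and a common complex slope. It shows that Assumption II cannot be removed from Theorem 1.

## 6. Conclusions

We settled the question of Hedayati and Bartlett for directed and undirected Gaussian graphical models, and for every linear precision model with a complete flag. In the latter class, exact anytime optimality is equivalent to transitive symmetry, and one rational function detects it. We do not classify all multivariate exponential families. Theorem 5 shows that symmetry cannot be the general answer, even among Gaussian models.

## A. Main notations

| Symbol | Description |
|---|---|
| $m$, $D$, $n$ | Data dimension, model dimension, sample size |
| $L$, $\Theta$ | Linear space of precision matrices and its positive definite part |
| $L_G$ | Graphical model of $G$ |
| $M_n$, $Z_n$ | Maximized likelihood and Jeffreys marginal likelihood |
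| $r_n$ | One-step normalizer |
| $\mathcal B$ | The invariant $6\mathsf A+3\mathsf T-8\mathsf C$ |
| $L_K$, $U_z$ | Components of the splitting (4.2) |

## B. Regret results

### B.1 The one-step normalizer

*Proof of Lemma 1.* The function $\log M_n$ is convex and finite on the positive definite cone, hence continuous. Maximizing over all precision matrices gives $M_n(S)\le c_n(\det S)^{-n/2}$. For $n\ge m$,

$$
\int\det(S+xx^\top)^{-(n+1)/2}dx=c_n'(\det S)^{-n/2}<\infty .
$$

Thus all conditional normalizers are finite, and $r_n$ is continuous by dominated convergence. Scale invariance of $\Theta$ gives $r_n(cS)=r_n(S)$ for $c>0$.

Suppose one strategy is minimax at horizons $n$ and $n+1$. Then the minimax density at horizon $n$ is the marginal of the one at horizon $n+1$. Hence $r_n(S_n)$ takes a single value on almost every continuation of the initial sample, and by continuity on every continuation. If $n\ge n_0+m$, the matrix $S_n-S_{n_0}$ can be any positive definite matrix. Every $S\succ0$ has a multiple exceeding $S_{n_0}$, so $r_n$ is constant.

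Conversely, if $r_n$ is constant for all $n\ge n_0$, the minimax densities are consistent and define one strategy.

With unknown mean, the maximized likelihood is $M_n$ of the centered scatter matrix. This matrix is updated by $yy^\top$, where $y=\sqrt{n/(n+1)}\,(x_{n+1}-\bar x_n)$. The one-step normalizer is therefore $(1+1/n)^{m/2}r_n$, and the same argument applies. $\square$

### B.2 Second-order asymptotics

*Proof of Lemma 2.* By congruence, take $\theta=I$. Let $\Pi$ be the Frobenius projection onto $L$, and put

$$
F(U)=\min_{\theta'\in\Theta}\big\{\operatorname{tr}\theta'(I+U)-m-\log\det\theta'\big\}.
$$

Since $\Theta$ is a cone, $M_t(c(I+U))=(t/(2\pi ec))^{tm/2}e^{-tF(U)/2}$. Rescaling $x$ then gives

$$
r_n(nI)=\kappa_{n,m}(2\pi)^{-m/2}\int e^{-tF(xx^\top/t)/2}\,dx. \tag{B.1}
$$

At $\theta'=I-X$, the objective defining $F$ is

$$
\operatorname{tr}U-\operatorname{tr}XU+\tfrac12\operatorname{tr}X^2+\tfrac13\operatorname{tr}X^3+O(\|X\|^4).
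$$

By strict convexity and the implicit function theorem, its minimizer is $X=\Pi U+O(\|U\|^2)$. Hence

$$
F(U)=\operatorname{tr}U-\tfrac12\operatorname{tr}\big((\Pi U)^2\big)+\tfrac13\operatorname{tr}\big((\Pi U)^3\big)+O(\|U\|^4).
$$

Unconstrained minimization gives $F(U)\ge\log\det(I+U)$. The integrand in (B.1) is therefore at most $(1+|x|^2/t)^{-t/2}$, and the region $|x|>t^{1/10}$ contributes $O(t^{-3})$. We expand on the remaining region. With $x\sim\mathcal N(0,I)$ and $Y=\Pi(xx^\top)$,

$$
\frac{r_n(nI)}{\kappa_{n,m}}=1+\frac{\mathbb E\operatorname{tr}Y^2}{4t}+\frac1{t^2}\left(\frac{\mathbb E(\operatorname{tr}Y^2)^2}{32}-\frac{\mathbb E\operatorname{tr}Y^3}{6}\right)+O(t^{-3}).
$$

Write $Y=I+V$, where $V=\sum_iw_iE_i$ in an orthonormal basis and $w_i=x^\top E_ix-\operatorname{tr}E_i$. The cumulants of these Gaussian quadratic forms are

$$
\kappa_{ij}=2\delta_{ij},\qquad \kappa_{ijk}=8\operatorname{tr}E_iE_jE_k,\qquad \kappa_{iijj}=32\operatorname{tr}E_i^2E_j^2+16\operatorname{tr}\big((E_iE_j)^2\big).
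$$

Since $I\in L$, we have $\operatorname{tr}V=|x|^2-m$. It follows that

$$
\mathbb E\|V\|_F^2=2D,\qquad \mathbb E(\operatorname{tr}V)^2=2m,\qquad \mathbb E\big[\operatorname{tr}V\,\|V\|_F^2\big]=8D,
$$

$$
\mathbb E\operatorname{tr}V^3=8\mathsf C,\qquad \mathbb E\|V\|_F^4=4D^2+8D+32\mathsf A+16\mathsf T.
$$

Therefore $\mathbb E\operatorname{tr}Y^2=m+2D$ and $\mathbb E\operatorname{tr}Y^3=m+6D+8\mathsf C$. Also, $\mathbb E(\operatorname{tr}Y^2)^2$ equals $32\mathsf A+16\mathsf T$ plus a function of $m$ and $D$. The coefficient of $t^{-2}$ is

$$
c_{m,D}+\mathsf A+\tfrac12\mathsf T-\tfrac43\mathsf C=c_{m,D}+\mathcal B/6.\qquad\square
$$

### B.3 Exact regret on forests

*Proof of Theorem 3.* Let $\operatorname{an}(v)$ be the set of proper ancestors of $v$, and let $a_v$ be its size. Consider the matrices $U$ with positive diagonal whose row $v$ is supported on $\{v\}\cup\operatorname{an}(v)$. They form a group, because ancestry is transitive.

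We have $\Theta=\{U^\top U\}$. One inclusion holds because each row of $U$ is supported on a clique. For the other, perform Cholesky elimination from the leaves of the forest. The neighbours of a leaf form a clique, so no new entries appear. This proves (5).

The model is therefore parameterized by the regressions

$$
x_v\mid x_{\operatorname{an}(v)}\sim\mathcal N(\beta_v^\top x_{\operatorname{an}(v)},1/s_v),
$$

and its Fisher metric is

$$
\sum_v\left(\frac{ds_v^2}{2s_v^2}+s_v\,d\beta_v^\top\Sigma_{\operatorname{an}(v)}\,d\beta_v\right).
$$

The ancestors of $v$ form a chain. Hence $\det\Sigma_{\operatorname{an}(v)}=\prod_{u\in\operatorname{an}(v)}s_u^{-1}$ and $\det S_{\operatorname{an}(v)}=\prod_{u\in\operatorname{an}(v)}R_u(S)$. Jeffreys prior thus has density proportional to $\prod_vs_v^{(a_v-k_v)/2-1}$.

Integrating the likelihood over $\beta_v$ contributes $(2\pi/s_v)^{a_v/2}(\det S_{\operatorname{an}(v)})^{-1/2}$. The remaining Gamma integrals converge for $n\ge m$, and they give

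$$
Z_n=c\,\pi^{-nm/2}\prod_v\Gamma\Big(\frac{n-k_v}2\Big)R_v^{-n/2},
$$

with $c$ independent of $n$ and of the data. On the other hand,

$$
M_n=\Big(\frac n{2\pi e}\Big)^{nm/2}\prod_vR_v^{-n/2}.
$$

So $M_n/Z_n=e^{\gamma_n}/c$. The Jeffreys strategy $Z_n/Z_{n_0}$ is proportional to $M_n$ and is therefore minimax. Both stated formulas follow. $\square$

## C. Rigidity results

### C.1 Complex poles

*Proof of Lemma 3.* Put $\theta_*=\theta\oplus I\in L_{\mathbb C}$. The summands of (4.2) are mutually orthogonal for $\langle\cdot,\cdot\rangle_{\theta_*}$. The form is nondegenerate on $L_H$. On $e_zU_z$ it is $\langle e_zu,e_zu'\rangle_{\theta_*}=\frac12u^\top\theta^{-1}u'$, which is nondegenerate by hypothesis.

A matrix $X\in(L_K)_{\mathbb C}$ is in the radical exactly when $\theta^{-1}X\theta^{-1}\in(L_K^\perp)_{\mathbb C}$. So the radical on $L_{\mathbb C}$ is the line spanned by $X_0=\theta N\theta$.

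Fix a basis of $L$, and let $\delta$ be the determinant of the Gram matrix as a function of the parameter. It is positive on $\Theta$ and vanishes at $\theta_*$. There, the adjugate of the Gram matrix is $\eta\,X_0\otimes X_0$ with $\eta\ne0$.

The expressions $\mathsf A$ and $\mathsf T$ each contain two factors of the inverse Gram matrix, and $\mathsf C$ contains three. Hence $\delta^3\mathcal B$ is holomorphic near $\theta_*$, with value

$$
-8\eta^3\big[\operatorname{tr}\big((N\theta)^3\big)\big]^2\ne0
$$

at that point. If $\mathcal B$ were constant on $\Theta$, it would be constant as a rational function, and this value would be zero. $\square$

### C.2 Four obstructions

*Proof of Lemma 4.* Rescale $e_c$ so that $\tau=1$. In each case we verify the hypotheses of Lemma 3. In (a)–(c), all principal minors of the chosen $\theta$ are nonzero. By Jacobi's complementary minor identity, $\theta^{-1}$ is then nondegenerate on every coordinate subspace.

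**(a)** Label the cycle $1,2,3,4$. Let $\theta$ have diagonal entries $1$ and edge entries $\rho$, where $\rho^2=-1/2$. Its principal minors take the values $1,3/2,2,3$. A matrix $N\in(L_K^\perp)_{\mathbb C}$ has free entries $N_{13}$ and $N_{24}$, and

$$
(\theta N\theta)_{13}=N_{13}+2\rho^2N_{24},\qquad(\theta N\theta)_{24}=N_{24}+2\rho^2N_{13}.
$$

So (5.1) is the line $N_{13}=N_{24}$. When both entries equal $1$, the eigenvalues of $N\theta$ are $1\pm2\rho,-1,-1$. Their cubes sum to $-12$.

**(b)** Take $\theta=\theta'\oplus\theta''$ on $\{a,b\}\cup\{c,d\}$, with

$$
\theta'=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad\theta''=\begin{pmatrix}1&1\\1&-4\end{pmatrix}.
$$

A matrix $N\in(L_K^\perp)_{\mathbb C}$ has zero diagonal and $N_{ab}=-N_{cd}$. Its cross block $X$ is supported on the cross monomials omitted from $L_K$. Membership in (5.1) requires $\theta'X\theta''$ to vanish in those same positions.

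This linear system is a principal submatrix of $\theta'\otimes\theta''$, and every such submatrix is nonsingular. Orders one and four are clear. Order three follows because the inverse has nonzero diagonal. A minor of order two is a nonzero multiple of $\det\theta'$ or $\det\theta''$ if the two positions share a vertex, and equals $-9$ otherwise. Thus $X=0$.

For $N_{ab}=1=-N_{cd}$ we find $(\theta N\theta)_{ab}=(\theta N\theta)_{cd}=3$, so (5.1) is a line. The eigenvalues of $N\theta$ are $1\pm\sqrt2$ and $-1\pm2i$. Their cubes sum to $36$.

**(c)** Take

$$
\theta=(1)\oplus\begin{pmatrix}1&1\\1&-3\end{pmatrix}
$$

on $\{b\}\cup\{c,d\}$. The second block has nonzero principal minors, so the cross block of $N$ vanishes as in (b). What remains is the line spanned by the matrix with $N_{bb}=-2$ and $N_{cd}=1$. It lies in (5.1), since $(\theta N\theta)_{bb}=(\theta N\theta)_{cd}=-2$. The eigenvalues of $N\theta$ are $-2$ and $1\pm i\sqrt3$. Their cubes sum to $-24$.

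**(d)** For distinct $p,q>0$, put

$$
\theta=\begin{pmatrix}\sigma&1&1\\1&p&0\\1&0&q\end{pmatrix},\qquad \sigma=\frac{(p-q)^2}{pq(p+q)},\qquad N=\begin{pmatrix}0&\xi&-\xi\\\xi&0&\zeta\\-\xi&\zeta&0\end{pmatrix}.
$$

Here $N$ is the general element of $(L_K^\perp)_{\mathbb C}$, and $\det\theta=-4pq/(p+q)\neq0$. The conditions in (5.1) are

$$
(p-q)\xi+pq\,\zeta=0,\qquad \sigma(p+q)\xi+(p-q)\zeta=0.
$$

They are proportional, so (5.1) is a line. Its nonzero elements have $\xi\zeta\ne0$. Since $N\theta$ is a traceless $3\times3$ matrix,

$$
\operatorname{tr}\big((N\theta)^3\big)=3\det N\det\theta=-6\xi^2\zeta\det\theta\ne0.
$$

It remains to choose $p,q$ so that $\theta^{-1}$ is nondegenerate on each of the finitely many real subspaces $U_z\subseteq\mathbb R^3$. Only planes and lines impose conditions.

For a plane with normal $u$, we need

$$
u^\top\theta u=\sigma u_a^2+2u_a(u_b+u_c)+pu_b^2+qu_c^2\ne0.
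$$

This expression is positive if $u_a=0$, and is unbounded as $p\to0$ otherwise.

For the line through $u$, we need $u^\top(\operatorname{adj}\theta)u\ne0$, where

$$
\operatorname{adj}\theta=\begin{pmatrix}pq&-q&-p\\-q&\sigma q-1&1\\-p&1&\sigma p-1\end{pmatrix}.
$$

This expression is unbounded as $p\to0$ if $u_b\ne0$, and as $q\to0$ if $u_c\ne0$. Otherwise it equals $pq\,u_a^2$.

Each condition thus asks that a nonzero rational function of $(p,q)$ not vanish. A generic choice satisfies all of them. $\square$

### C.3 Graphs

*Proof of Lemma 5.* A graphical model splits at every vertex set, with coordinate subspaces $U_z$. By Lemma 4(a), $G$ has no induced $C_4$.

Fix an edge $bc$ and let $K=\{b,c\}$. We evaluate $\mathcal B$ at $\theta_K\oplus I$, where $\theta_K\succ0$ is arbitrary. Apply the congruence $\theta_K^{-1/2}\oplus I$, which moves this point to $I$. The squared cosine $\rho$ between $\theta_K^{-1/2}e_b$ and $\theta_K^{-1/2}e_c$ ranges over $[0,1)$. Let $P_z$ be the orthogonal projector onto $\theta_K^{-1/2}U_z$.

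We apply (4.1) with the following orthonormal basis:

* an orthonormal basis of all symmetric matrices on $K$;
* the matrices $\sqrt2\,e_zu$, with $u$ in an orthonormal basis of the range of $P_z$;
* the normalized monomials of $L_H$.

Below, "const" denotes a quantity independent of $\theta_K$.

The matrix $\sum E_i^2$ is block diagonal. It is constant outside $K$, and equals $\frac32I+\frac12\sum_zP_z$ on $K$. Therefore

$$
\mathsf A=\text{const}+\tfrac12\sum_{z<z'}\operatorname{tr}P_zP_{z'}.
$$

If $E=\sqrt2\,e_zu$ and $E'$ is any other basis element, then $(EE')^2=0$. Also $\operatorname{tr}E^4=1/2$. So $\mathsf T$ is constant.

In $\mathsf C$, a nonzero term contains either zero or two basis elements of the form $\sqrt2\,e_zu$. The terms with none sum to a constant. So do the terms with two that share the same $z$, by orthonormality. If $z\ne z'$, the third element must be $\sqrt2\,e_ze_{z'}$, and the squared trace is $(u^\top u')^2/8$. Counting the six orderings,

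$$
\mathsf C=\text{const}+\tfrac34\sum_{zz'\in H}\operatorname{tr}P_zP_{z'}.
$$

The trace $\operatorname{tr}P_zP_{z'}$ varies only when, within $K$, one of $z,z'$ is adjacent to $b$ alone and the other to $c$ alone. It then equals $\rho$. Such a pair, together with $b$ and $c$, induces $C_4$ if $zz'$ is an edge and $P_4$ otherwise. Consequently

$$
\mathcal B=\text{const}+3\rho\,\big(\#\{\text{induced }P_4\text{ with middle edge }bc\}-\#\{\text{induced }C_4\text{ through }bc\}\big).
$$

The second count is zero and $\mathcal B$ is constant, so the first count is zero for every edge. $\square$

### C.4 Reduction to graphs

*Proof of Theorem 4.* We first note that $\mathcal B$ is jointly continuous in $L$ and $\theta\in\Theta$, with $L$ varying in the Grassmannian. Hence a limit of balanced spaces is balanced, provided it contains a positive definite matrix.

**The initial graph.** Choose coordinates so that the range of $Q_1+\dots+Q_j$ is spanned by $e_1,\dots,e_j$. Then $Q_j$ is supported on the first $j$ coordinates, and $(Q_j)_{jj}>0$.

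Choose rationally independent weights $w_1>\dots>w_m$, and give $e_ae_b$ the weight $w_a+w_b$. Let $\mathcal E$ be the set of monomials that occur as the lowest-weight monomial of a nonzero element of $L$. Gaussian elimination gives a unique basis

$$
f_\mu=\mu+\sum_{\nu\notin\mathcal E,\ w(\nu)>w(\mu)}c_{\mu\nu}\,\nu,\qquad\mu\in\mathcal E. \tag{C.1}
$$

The lowest-weight monomial of $Q_j$ is $e_j^2$. So $\mathcal E$ contains every square and spans some $L_G$. Under $e_a\mapsto\epsilon^{w_a}e_a$, the space $L$ tends to $L_G$ as $\epsilon\to0$. Thus $L_G$ is balanced, and $G$ is trivially perfect by Lemma 5.

**Normalization.** For an ordered pair $(b,c)$ with $w_c>w_b$, call $w_c-w_b$ its *height*, and put

$$
A_{bc}=\{a\notin\{b,c\}:ab\in G,\ ac\notin G\}.
$$

The substitution $e_b\mapsto e_b+\eta e_c$ preserves $\mathcal E$. It changes $f_\mu$ by $\eta e_c\,\partial\mu/\partial e_b$, plus terms of weight greater than $w(\mu)+w_c-w_b$. To restore the form (C.1), we subtract basis elements whose leading weights are at least $w(\mu)+w_c-w_b$. This affects $c_{\mu\nu}$ only when $w(\nu)-w(\mu)>w_c-w_b$.

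Hence the coefficients with $w(\nu)-w(\mu)<w_c-w_b$ are unchanged. At equality, the changes are as follows:

* if $bc\notin G$, the coefficient of $e_be_c$ in $f_{e_b^2}$ increases by $2\eta$;
* for each $a\in A_{bc}$, the coefficient of $e_ae_c$ in $f_{e_ae_b}$ increases by $\eta$.

Process the pairs in increasing order of height. After a congruence, we may assume the following for every pair.

* **(N1)** If $bc\notin G$, the coefficient of $e_be_c$ in $f_{e_b^2}$ is zero.
* **(N2)** If $bc\in G$ and $A_{bc}\ne\emptyset$, the coefficient of $e_ae_c$ in $f_{e_ae_b}$ is zero for at least one $a\in A_{bc}$.

***Claim.*** *After this normalization, every $c_{\mu\nu}$ is zero.*

The claim gives $L=L_G$, which proves the theorem. $\square$

*Proof of claim.* Suppose not. Define the *degree* of $c_{\mu\nu}$ to be $\deg\nu-\deg\mu\in\mathbb Z^m$, where $\deg$ is the exponent vector. The degrees of the nonzero coefficients generate a polyhedral cone. It is pointed, because $w$ is positive on each generator. Choose an extreme ray, and a linear functional $w'$ that vanishes on this ray and is positive on the rest of the cone.

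Substitute $e_a\mapsto\epsilon^{w'_a}e_a$ and let $\epsilon\to0$. The limit $L'$ has the basis (C.1) with only the coefficients on the chosen ray retained. Rescaling $L'$ by $w$ brings it arbitrarily close to $L_G$, so $L'$ contains a positive definite matrix. Thus $L'$ is balanced.

No monomial $\nu\notin\mathcal E$ is a square, so every positive entry of a degree equals $1$. The ray therefore carries a single degree $\alpha$. Write $\chi_a$ for the unit vectors of $\mathbb Z^m$. With distinct letters denoting distinct vertices, there are four cases.

*Case 1: $\alpha=\chi_c+\chi_d-\chi_a-\chi_b$.* The only basis element of $L'$ that is not a monomial is $e_ae_b+\tau e_ce_d$, with $\tau\neq0$. This contradicts Lemma 4(b).

*Case 2: $\alpha=\chi_c+\chi_d-2\chi_b$.* The only such element is $e_b^2+\tau e_ce_d$, with $\tau\neq0$. This contradicts Lemma 4(c).

*Case 3: $\alpha=\chi_c-\chi_b$ and $bc\notin G$.* By (N1), the basis consists of monomials and the elements $e_a(e_b+\tau_ae_c)$, $a\in A_{bc}$. Choose $a$ with $\tau_a\ne0$. Then $L'$ splits at $\{a,b,c\}$, contradicting Lemma 4(d).

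*Case 4: $\alpha=\chi_c-\chi_b$ and $bc\in G$.* The basis again consists of monomials and the elements $e_a(e_b+\tau_ae_c)$, $a\in A_{bc}$. Some $\tau_a$ is nonzero, and by (N2) some $\tau_{a'}$ is zero. Substitute $e_b\mapsto\epsilon e_b$ and let $\epsilon\to0$. The limit is a balanced graphical model. In its graph, $bc$ is an edge, $a$ is adjacent to $c$ but not to $b$, and $a'$ is adjacent to $b$ but not to $c$. These four vertices induce $P_4$ or $C_4$, contradicting Lemma 5. $\square$

## D. Classification results

*Proof of Theorem 1.* All five properties are invariant under congruence. Clearly (2) implies (1). Lemmas 1 and 2 show that (1) implies (3), and Theorem 4 shows that (3) implies (4). By Theorem 3, (4) implies (2) and (5). Finally, (5) implies (3) because congruences preserve $\mathcal B$. $\square$

*Proof of Theorem 2.* By Lemma 1 it suffices to treat zero mean. For undirected graphs, necessity follows from Lemmas 1, 2 and 5, and sufficiency from Theorem 3.

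For a Bayesian network,

$$
M_n(S)=\Big(\frac n{2\pi e}\Big)^{nm/2}\prod_vR_v(S)^{-n/2},
$$

where $v$ is now regressed on its parents $\operatorname{pa}(v)$. Suppose two nonadjacent vertices $a,b$ have a common child. For $0\le\rho<1$, let $S^\rho$ have unit diagonal, entry $\rho$ in positions $ab$ and $ba$, and zeros elsewhere. All its entries between a vertex and a parent of that vertex vanish. The matrix determinant lemma gives

$$
r_n(nS^\rho)=c_n\int\prod_v\Big(1+\frac{x_v^2}{n+g_v}\Big)^{-(n+1)/2}dx,\qquad g_v=x_{\operatorname{pa}(v)}^\top\big(S^\rho_{\operatorname{pa}(v)}\big)^{-1}x_{\operatorname{pa}(v)},
$$

where $c_n>0$ does not depend on $\rho$.

Let $\rho\uparrow1$. For a common child $v$ of $a$ and $b$, we have $g_v\to\infty$ whenever $x_a\ne x_b$, so its factor tends to $1$. The other factors do not depend on $\rho$.

Integrate the limiting integrand in reverse topological order. Each vertex that is not a common child contributes a constant multiple of $\sqrt{n+g_v}\ge\sqrt n$. At the first common child reached, the resulting lower bound does not depend on that coordinate, so its integral is infinite. By Fatou's lemma, $r_n(nS^\rho)\to\infty$. Thus $r_n$ is nonconstant for every $n\ge m$, and the model is not horizon-independent.

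If any two parents of a common child are adjacent, the network defines the same model as its undirected skeleton [Lauritzen, 1996, Chapter 3]. The undirected case then applies. $\square$

## E. Additional results with complex coefficients

*Proof of Theorem 5.* The precision form of (5.2) is

$$
\sum_i\big(t_iu_i^2-2u_i\operatorname{Re}(\bar z_iv_i)+s_0|v_i|^2\big),\qquad z=s_0\beta,\quad t_i=s_i+s_0|\beta_i|^2.
$$

As $(t,z,s_0)$ ranges over $\mathbb R^h\times W\times\mathbb R$, these forms make up a linear space. Its positive definite part is exactly the set where $s_0,\dots,s_h>0$.

Let the columns of $V\in\mathbb C^{h\times k}$ be a basis of $W$, and put $\Delta(a)=\det(V^*\operatorname{diag}(a)V)$. By the Cauchy–Binet formula, $\Delta$ is homogeneous of degree $k$ and has degree at most one in each variable.

The Fisher metric is

$$
\sum_{i=1}^h\frac{ds_i^2}{2s_i^2}+\frac{h\,ds_0^2}{s_0^2}+s_0\sum_{i=1}^h\frac{|d\beta_i|^2}{s_i}.
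$$

The real determinant of a Hermitian form is the square of its complex determinant. So Jeffreys prior has density proportional to

$$
s_0^{k-1}\,\Delta(1/s_1,\dots,1/s_h)\prod_{i=1}^hs_i^{-1}.
$$

Let $a_i$ be the sum of squares of the observed values of $u_i$. Let $\hat\beta\in W$ be the least squares estimate, and let $R$ be its residual sum of squares. The likelihood is a constant multiple of

$$
s_0^{nh}\exp\Big(-\frac{s_0}2\Big[R+\sum_ia_i|\beta_i-\hat\beta_i|^2\Big]\Big)\prod_is_i^{n/2}e^{-s_ia_i/2}.
$$

Thus $M_n\propto R^{-nh}\prod_ia_i^{-n/2}$.

Integration over $\beta$ contributes a constant multiple of $s_0^{-k}/\Delta(a)$. Integrating over the remaining parameters gives

$$
Z_n\propto R^{-nh}\prod_ia_i^{-n/2}\cdot\frac{\mathbb E\,\Delta(1/s_1,\dots,1/s_h)}{\Delta(a)},
$$

where the $s_i$ are independent Gamma variables with shape $n/2$ and rate $a_i/2$. Since $n\ge m=3h>2$, we have $\mathbb E[1/s_i]=a_i/(n-2)$. The two properties of $\Delta$ show that the last ratio equals $(n-2)^{-k}$. Hence $Z_n/M_n$ does not depend on the data, which proves (2).

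Now evaluate $\mathsf A$ at $\beta=0$, $s_0=1$. After whitening, $W$ becomes $W_s=\operatorname{diag}(s_i^{-1/2})W$. Let $\ell_i\in[0,1]$ be the diagonal entries of the orthogonal projector onto $W_s$, so that $\sum_i\ell_i=k$. The matrix $\sum_jE_j^2$ in (4.1) is diagonal. Its entry at $u_i$ is $1+\ell_i$, and its two entries at $v_i$ are both $1/(2h)+\ell_i/2$. Therefore

$$
\mathsf A=\text{const}+\tfrac32\sum_i\ell_i^2.
$$

If $W$ is not a coordinate subspace, then $\sum_i\ell_i^2<k$ for every $s$. Take $s_i=\epsilon^{w_i}$ with rationally independent $w_i$ and let $\epsilon\to0$. Then $W_s$ tends to a coordinate subspace, so $\sum_i\ell_i^2\to k$. Thus $\mathsf A$ is nonconstant. Since congruences preserve $\mathsf A$, property (5) fails. $\square$
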